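\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Mk}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conv}{\mathscr{C}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}

\title{Singular Values of Compressed and Strided Convolutional Layers
via Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular values of a convolutional layer determine its Lipschitz constant,
but they are expensive to compute when the layer has many channels.
Senderovich, Bulatova, Obukhov and Rakhuba proved that a tensor-train layer with
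orthonormal outer factors has the same nonzero singular values as its small
middle layer. They also gave a Fourier formula for the singular values of
periodic strided layers. We derive both theorems from one expansion of the Gram
matrices of a layer. The first theorem reduces to two cancellations, with no
factorization of the layer and no singular value decomposition. The second
reduces to applying a Gram matrix to a plane wave. This works in every spatial
dimension and does not rely on the known formula for stride one. We also correct
the grouping of channel indices in the printed form of the second theorem.
\end{abstract}

\section{Introduction}

Bounds on the robustness and generalization of a neural network often involve
the singular values of its linear layers. For a convolutional layer, the
relevant matrix has a column for every pixel of every input channel. It is far
too large to decompose directly, so one has to work with the kernel instead.

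\citet{senderovich} do so in two steps. Their main result, Theorem~1, applies to
kernels in the tensor-train (TT) format and replaces the layer by one with fewer
channels. Their Theorem~2 then splits a periodic strided layer into small
matrices, one per frequency. The two proofs use different methods. The first
builds a singular value decomposition (SVD) from a factorization of the layer
into three convolutions. The second rearranges a nested block matrix until the
theorem of \citet{sedghi} applies.

In this paper, we work with the Gram matrices $TT^\top$ and $T^\top T$ of the
layer matrix $T$. Each is a sum over pairs of filter positions, and each term is
the product of a channel part and a spatial part. Orthonormal factors cancel in
the channel part, and the stride disappears from the spatial part. This gives:
\begin{enumerate}
  \item A proof of the main theorem of \citet{senderovich} by two cancellations.
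  It covers the full generality of the original: any bilinear convolution, and
  hence any padding, stride and number of spatial dimensions.
  \item A proof of their strided formula by one computation, in any dimension.
  The theorem of \citet{sedghi} comes out as the case of stride one.
\end{enumerate}
Neither proof uses a result from the works we cite.

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:reduction} derives the
Gram expansion and states the main theorem, and Sec.~\ref{sec:applications}
treats strides and non-orthonormal factors. Sec.~\ref{sec:comparison} compares
the arguments with earlier ones, and Sec.~\ref{sec:conclusion} concludes. The
two proofs form Appendices~\ref{app:main} and~\ref{app:stride}.

\section{Related Work}
\label{sec:related}

\subsection{Spectra of Periodic Convolutions}

\citet{sedghi} found the singular values of two-dimensional periodic layers of
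stride one by diagonalizing doubly block-circulant matrices. \citet{tsuzuku}
described the singular vectors of strided layers through aliased frequencies. A
strided layer can also be rewritten as a layer of stride one with more channels
\citep{kong,su,grishina}. In signal processing this is the polyphase
decomposition \citep{vaidyanathan}, and the matrices in
Theorem~\ref{thm:stride} below are the classical polyphase matrices.
\citet[Sec.~3.4]{garcia} develop this representation on discrete abelian groups.
It gives the shortest earlier route to the strided formula that we know.

\subsection{Gram Matrices of Convolutions and Tensor Trains}

The ingredients of our argument are standard. Kronecker expansions of the layer
matrix appear, for example, in \citet{yi}. \citet{wang} express the Gram matrix
of a layer through the convolution of its kernel with itself, and
\citet{delattre} iterate Gram matrices to bound the spectral norm. Studying the
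Gram matrix of a system of translates one frequency at a time is the method of
\citet{ronshen}. Our proof of Theorem~\ref{thm:stride} is a finite instance of
that idea.

The TT format is due to \citet{oseledets}. For the kernels considered here it
coincides with the Tucker-2 format used by \citet{kim}. \citet{aldaas} use Gram
matrices in place of orthogonalization when rounding tensor trains, which is
close to Sec.~\ref{sec:general}. Our contribution is to use one Gram expansion to
shorten the proofs of both theorems of \citet{senderovich}.

\section{Channel Reduction through Gram Matrices}
\label{sec:reduction}

For a complex $a\times b$ matrix $M$, let $\sigma(M)$ be the multiset of its
$\min(a,b)$ singular values, and let $\sigma_+(M)$ consist of the nonzero ones.
We need one fact about them:
\begin{equation}
\label{eq:fact}
  \sigma_+(M)
  =\{\sqrt{\lambda} : \lambda>0 \text{ an eigenvalue of } M^*M\}
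  =\{\sqrt{\lambda} : \lambda>0 \text{ an eigenvalue of } MM^*\},
\end{equation}
with multiplicities. The first equality is the definition. The second holds
because $M$ and $\lambda^{-1}M^*$ are mutually inverse maps between the two
$\lambda$-eigenspaces. Thus either Gram matrix determines $\sigma_+(M)$.

\subsection{General Convolutional Layers}

Fix a single-channel convolution $*$ in $d$ spatial dimensions. We assume only
that it is bilinear in the filter and the signal. A kernel
$\K\in\R^{k\times\dots\times k\times\cin\times\cout}$ defines the layer
\begin{equation}
\label{eq:layer}
  \bigl(\conv_\K(\X)\bigr)_{j,:,\dots,:}
  =\sum_{i=0}^{\cin-1}\K_{:,\dots,:,i,j}*\X_{i,:,\dots,:},
  \qquad j=0,\dots,\cout-1 .
\end{equation}
Its singular values are those of its matrix $T_\K$, with coordinates listed
channel by channel.

For a filter position $p=(p_1,\dots,p_d)$, let
$\K_p=\K_{p,:,:}\in\R^{\cin\times\cout}$. Let $S_p$ be the matrix of
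$x\mapsto E_p*x$, where the filter $E_p$ equals $1$ at $p$ and $0$ elsewhere.
The matrices $S_p$ do not depend on the kernel or on the numbers of channels. By
bilinearity, block $(j,i)$ of $T_\K$ is $\sum_p(\K_p)_{ij}S_p$. In other words,
$T_\K=\sum_p\K_p^\top\otimes S_p$. Multiplying out gives the expansion behind
both proofs:
\begin{equation}
\label{eq:gram}
  T_\K T_\K^\top=\sum_{p,q}\bigl(\K_p^\top\K_q\bigr)\otimes\bigl(S_pS_q^\top\bigr),
  \qquad
  T_\K^\top T_\K=\sum_{p,q}\bigl(\K_p\K_q^\top\bigr)\otimes\bigl(S_p^\top S_q\bigr).
\end{equation}

\subsection{Tensor-Train Layers}

A kernel is in the TT format with ranks $r_1,r_2$ if
\begin{equation}
\label{eq:tt}
  \K_p=\K^{(1)}\,\K^{(2)}_p\,\K^{(3)}\qquad\text{for every position } p,
\end{equation}
where $\K^{(1)}\in\R^{\cin\times r_1}$ and $\K^{(3)}\in\R^{r_2\times\cout}$ are
matrices and $\K^{(2)}\in\R^{k\times\dots\times k\times r_1\times r_2}$ is a
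kernel. We can now state the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{senderovich}}]
\label{thm:main}
Suppose that $\K$ has the form~\eqref{eq:tt}, with
\begin{equation}
\label{eq:orth}
  \K^{(1)\top}\K^{(1)}=I_{r_1},\qquad \K^{(3)}\K^{(3)\top}=I_{r_2}.
\end{equation}
Then $\conv_\K$ and $\conv_{\K^{(2)}}$ have the same nonzero singular values,
counted with multiplicity.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\section{Further Applications of the Expansion}
\label{sec:applications}

Theorem~\ref{thm:main} uses only the channel parts of~\eqref{eq:gram}. We next
use the spatial parts to obtain the spectrum of a periodic layer, and then
remove the assumption~\eqref{eq:orth}.

\subsection{Singular Values of Strided Layers}
\label{sec:stride}

Let the stride $s$ divide the image size $n\ge k$, and put $m=n/s$. Pad the
kernel with zeros, so that $\K_p$ is defined for all $p\in\Z_n^d$. The periodic
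layer of stride $s$ is given by
\begin{equation}
\label{eq:sampling}
  (S_px)(u)=x(su+p),\qquad x\colon\Z_n^d\to\R,\quad u\in\Z_m^d .
\end{equation}
Other conventions use $x(su\pm p+t)$ with a fixed offset $t$. They only permute
the rows and columns of $T_\K$, so they give the same singular values.

Every position can be written uniquely as $p=sa+b$, with $a\in\Z_m^d$ and with
\emph{phase} $b\in\{0,\dots,s-1\}^d$. Let $\omega=\exp(2\pi\sqrt{-1}/m)$.

\begin{theorem}[{for $d=2$, \citealp[Theorem~2]{senderovich}}]
\label{thm:stride}
For $\xi\in\Z_m^d$, let $P^{(\xi)}\in\CC^{\cout\times s^d\cin}$ be formed by
placing side by side the blocks
\begin{equation}
\label{eq:blocks}
  P^{(\xi)}_b=\sum_{a\in\Z_m^d}\omega^{\xi\cdot a}\,\K_{sa+b}^\top,
  \qquad b\in\{0,\dots,s-1\}^d .
\end{equation}
Then the periodic layer of stride $s$ satisfies
\begin{equation}
\label{eq:union}
  \sigma(T_\K)=\bigcup_{\xi\in\Z_m^d}\sigma\bigl(P^{(\xi)}\bigr),
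\end{equation}
where multiplicities add and zero singular values are included.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:stride}.
\end{proof}

\paragraph{Index Conventions}
For $d=2$, \citet{senderovich} use the reshaped kernel
$R_{q,a_1,a_2,i,j}=(\K_{sa+b})_{ij}$, where $q=sb_1+b_2$. Entry $(j,i)$ of the
block~\eqref{eq:blocks} is then $(F^\top R_{q,:,:,i,j}F)_{\xi_1\xi_2}$, which is
their expression. Here $F=(\omega^{uv})$ has order $m$; the printed order $n$
does not match the shape of $R$.

Their matrices have rows indexed by the first channel index of the kernel, and
group the phase $q$ with the second. This is correct when the first channel
index refers to the output, as in \citet{sedghi} and in the block matrix of
their proof. It then gives $P^{(\xi)}$ up to the order of the columns. With the
convention~\eqref{eq:layer}, however, the two channel indices in the printed
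formula must be exchanged. For example, take $n=k=s=2$, $\cin=1$, $\cout=2$ and
the filters $E_{(0,0)}$, $E_{(0,1)}$. The layer selects two of the four pixels,
so its singular values are $1,1$. Grouping the phase with the output channel
would give a $1\times8$ matrix with the single singular value $\sqrt2$.

\subsection{Non-orthonormal Factors}
\label{sec:general}

The outer factors enter the proof of Theorem~\ref{thm:main} only through their
Gram matrices. Let $\K$ be any kernel of the form~\eqref{eq:tt}, and let
$R^{(1)},R^{(3)}$ be real square matrices with
\[
  R^{(1)\top}R^{(1)}=\K^{(1)\top}\K^{(1)},\qquad
  R^{(3)\top}R^{(3)}=\K^{(3)}\K^{(3)\top}.
\]
Put $\Lk_p=R^{(1)}\K^{(2)}_p\K^{(3)}$ and $\Mk_p=R^{(1)}\K^{(2)}_pR^{(3)\top}$.
Then $\K_p^\top\K_q=\Lk_p^\top\Lk_q$ and $\Lk_p\Lk_q^\top=\Mk_p\Mk_q^\top$, so
\eqref{eq:fact} and~\eqref{eq:gram} give $\sigma_+(T_\K)=\sigma_+(T_\Mk)$. One
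admissible choice is the pair of triangular QR factors of $\K^{(1)}$ and
$\K^{(3)\top}$. This justifies the first three steps of Algorithm~1 of
\citet{senderovich} without their orthogonalization lemma.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\paragraph{Compressed Layers}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original
one, which has four steps. It factors the layer into three convolutions,
computes the matrices of the two outer ones, checks that these have orthonormal
rows or columns, and assembles an SVD of the layer from an SVD of the middle
convolution. Appendix~\ref{app:main} replaces these steps by substituting the
two hypotheses~\eqref{eq:orth} into the two expansions~\eqref{eq:gram}. The
original proof is already elementary, so the saving in length is modest.

\paragraph{Strided Layers}
The saving is much larger for Theorem~\ref{thm:stride}. The original proof
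analyzes strided circulants at two block levels, permutes columns at each level,
assembles the channels, and then invokes the main theorem of \citet{sedghi}.
None of this is needed in Appendix~\ref{app:stride}.

The polyphase argument \citep{garcia,su} is closer to ours. It splits the input
into phases, takes Fourier transforms of these and of the output, applies the
convolution theorem, and uses the unitarity of both transforms. The matrix
$T_\K T_\K^\top$ acts on the output space alone. We therefore never rearrange or
transform the input, and we need only that plane waves form a basis.

\section{Conclusion}
\label{sec:conclusion}

Both theorems of \citet{senderovich} follow from the expansion~\eqref{eq:gram},
one from its channel parts and the other from its spatial parts. The algorithms
and their cost are unchanged, and the explicit formula still requires periodic
boundary conditions. The Gram matrices are a device for the proofs. Forming them
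numerically squares the condition number, so in computations it is better to
decompose the matrices $P^{(\xi)}$ directly.

\appendix

\section{Tensor-Train Layers: Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\Lk$ be the kernel with slices $\Lk_p=\K^{(2)}_p\K^{(3)}$, so that
$\K_p=\K^{(1)}\Lk_p$. By~\eqref{eq:orth}, for all positions $p,q$,
\[
  \K_p^\top\K_q=\Lk_p^\top\Lk_q,\qquad
  \Lk_p\Lk_q^\top=\K^{(2)}_p\K_q^{(2)\top}.
\]
Hence~\eqref{eq:gram} gives $T_\K T_\K^\top=T_\Lk T_\Lk^\top$ and
$T_\Lk^\top T_\Lk=T_{\K^{(2)}}^\top T_{\K^{(2)}}$. By~\eqref{eq:fact},
$\sigma_+(T_\K)=\sigma_+(T_\Lk)=\sigma_+(T_{\K^{(2)}})$. \qed

\section{Strided Layers: Proof of Theorem~\ref{thm:stride}}
\label{app:stride}

By~\eqref{eq:sampling}, the signal $S_q^\top y$ equals $y(u)$ at the pixel
$su+q$ for each $u\in\Z_m^d$, and vanishes at all other pixels. Sampling it
again gives a shift of $y$ if the phases agree, and zero otherwise:
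\[
  \bigl(S_{sa+b}\,S_{sa'+b'}^\top\,y\bigr)(u)=\delta_{bb'}\;y(u+a-a').
\]
On the plane wave $f_\xi(u)=\omega^{\xi\cdot u}$, this shift is multiplication
by $\omega^{\xi\cdot(a-a')}$. So for $v\in\CC^{\cout}$, \eqref{eq:gram}
and~\eqref{eq:blocks} give
\[
  T_\K T_\K^\top(v\otimes f_\xi)
  =\Bigl(\sum_b\sum_{a,a'}\omega^{\xi\cdot(a-a')}\,
     \K_{sa+b}^\top\K_{sa'+b}\,v\Bigr)\otimes f_\xi
  =\bigl(P^{(\xi)}P^{(\xi)*}v\bigr)\otimes f_\xi .
\]
The $m^d$ plane waves are pairwise orthogonal, so they form a basis of the
functions $\Z_m^d\to\CC$. Thus $T_\K T_\K^\top$ is similar to the direct sum of
the matrices $P^{(\xi)}P^{(\xi)*}$. By~\eqref{eq:fact}, the two sides
of~\eqref{eq:union} have the same nonzero elements with the same multiplicities.
Each side has $m^d\min(\cout,s^d\cin)$ elements in total, so the numbers of
zeros agree as well. \qed

\end{document}
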